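# Sharp Limits of Quadratic Lyapunov Functionals for a Cascade of Two Transport Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coercive quadratic Lyapunov functional bounds the overshoot of a linear PDE by the square root of its condition number. We determine how conservative this bound is for two transport equations with opposite unit speeds, one driving the other through a continuous coefficient $m(x)$. Up to absolute constants, the true $\mathcal L_2$ overshoot is one plus the Bloch norm of an associated transfer function. The best bound from any quadratic functional is one plus its Hankel norm, and the best bound from a multiplier alone is one plus the $\mathcal L_1$ norm of $m$. For polynomial $m$, the multiplier and kernel functionals of Gahlawat and Valmorbida attain the quadratic optimum up to an absolute constant. Over coefficients of degree $d$, their worst-case loss has exact order $\sqrt{\log d}$, against $\sqrt d$ without the kernel. We also construct a well-posed, strictly hyperbolic $2\times2$ system with continuous coefficients whose solutions vanish in finite time, but which has no coercive quadratic Lyapunov functional on $\mathcal L_2$. In the family containing this example, Lipschitz continuity is the threshold among moduli of continuity.

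## I. INTRODUCTION

Semi-definite programming proves stability of a linear Partial Differential Equation (PDE) by searching a prescribed family of quadratic Lyapunov Functionals (LFs). Weighted energies with a polynomial multiplier were used in [2], and a double integral with a polynomial kernel was included in [3]. Gahlawat and Valmorbida [1] applied the larger family to one-dimensional systems with polynomial data, and proposed extending the theory to non-polynomial data. Similar functionals underlie current methods such as [4].

A functional with $\mu\|w\|^2\le V(w)\le\theta\|w\|^2$ and decay rate $2\delta$ gives $\|w(t)\|\le\kappa e^{-\delta t}\|w(0)\|$, where $\kappa=\sqrt{\theta/\mu}$ [1, Theorem 1]. We ask how far $\kappa$ can be from the true overshoot, how much the kernel helps, and whether another quadratic functional could do better. The corresponding gap for matrices is studied in [5].

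On a Hilbert space, exponential stability always gives a quadratic LF [6], but not always a coercive one. The counterexamples begin with Foguel [7], Packel [8] and Chernoff [9]. Oliva-Maza and Tomilov [10] obtained nilpotent and immediately compact examples using tensor products; see also [11, Section 6.6]. Foguel's operator couples a forward and a backward shift. When the coupling is a Hankel operator, similarity to a contraction is characterized by a BMO condition, through the work of Peller, Bourgain, and Aleksandrov and Peller [12]–[14]. For general couplings there are operator-theoretic criteria [15]–[17]. The coupling in a PDE is local, and this is the case treated here.

### A. Contribution

We study a cascade with the structure of [1, Example 2], with unit speeds and no boundary reflection. For this family we compute, up to absolute constants, the true overshoot and the best value of $\kappa$ for three classes of LFs. There are three consequences.

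1. For polynomial data, the LFs of [1] are optimal among all quadratic LFs, up to an absolute constant.
2. For data of degree $d$, their worst-case loss has order $\sqrt{\log d}$. For multipliers alone it has order $\sqrt d$.
3. For continuous data in the principal part, coercive quadratic LFs can fail to exist.

Our lower bounds do not depend on how the Lyapunov inequalities are verified, so they apply to the semi-definite program of [1] at every degree. Our upper bounds concern the existence of LFs for this family, and not their sum-of-squares verification.

The lacunary placement of the coupling in our examples is Foguel's idea. We are not aware of an earlier counterexample generated by a strictly hyperbolic system with continuous coefficients. Other borrowed arguments are credited where they are used.

### B. Outline

Section II defines the system and the quantities to be compared. Section III estimates the true overshoot, and Section IV the overshoot that LFs can certify. Section V gives the sharp rates and the example with continuous data. The lemmas are proved in the Appendix.

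### C. Notation

Functions on a subinterval of $(0,\infty)$ are extended by zero. We write $\|\cdot\|$ for the $\mathcal L_2$ norm and the induced operator norm, and $\|\cdot\|_p$ for the $\mathcal L_p$ norm. The Fourier transform is $\hat f(\nu)=\int f(\tau)e^{-i\nu\tau}d\tau$.

On $\mathcal L_2(0,\infty)$, $S_t$ is the right shift by $t$, $S_t^*$ is the left shift, and $P_I$ is multiplication by the indicator of $I$. For $\operatorname{Re}s>0$ we put $e_s(x)=e^{-sx}$. Coefficients are real. Quadratic forms are extended to complex states by $V(w_1+iw_2)=V(w_1)+V(w_2)$.

We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$.

## II. PROBLEM STATEMENT

Let $m$ be continuous on $[0,1]$, and let $w=(u,v)$ satisfy

$$\partial_tu=\partial_xu+m(x)v,\qquad \partial_tv=-\partial_xv,\qquad u(1,t)=v(0,t)=0. \tag{1}$$

For polynomial $m$ this system belongs to the class of [1], with $\alpha=1$, $\beta=2$ and

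$$A(x)=\begin{bmatrix}0&m(x)&1&0\\0&0&0&-1\end{bmatrix},\qquad F=\begin{bmatrix}1&0&0&0\\0&0&0&1\end{bmatrix}.$$

It generates a $C_0$-semigroup $\mathcal T_t$ on $\mathcal L_2(0,1)^2$, whose generator has domain

$$\mathcal B=\{(u,v)\in\mathcal H^1(0,1)^2:\ u(1)=v(0)=0\}.$$

Define

$$k(\tau)=\tfrac12m(\tau/2)\quad(0<\tau<2),\qquad r(s)=\int_0^2k(\tau)e^{-s\tau}d\tau. \tag{2}$$

These are the impulse response and the transfer function from an input $v(0,t)$ to the output $u(0,t)$. Integration along characteristics gives

$$\mathcal T_t(u,v)=\big(S_t^*u+C_tv,\ P_{(0,1)}S_tv\big),\qquad (C_tv)(x)=\int_{|x-y|<t}k(x+y+t)v(y)\,dy. \tag{3}$$

The kernel of $C_t$ vanishes unless $x,y<1$, so we may regard $C_t$ as an operator on $\mathcal L_2(0,\infty)$. Also, $\mathcal T_t=0$ for $t\ge2$.

When $x$ or $y$ is fixed in (3), the argument of $k$ ranges over a subinterval of $[t,\infty)$ of length at most $2t$. The Schur test therefore gives

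$$\|C_t\|\le\sup_{\sigma>0}\int_\sigma^{3\sigma}|k(\tau)|\,d\tau. \tag{4}$$

The *overshoot* of (1) is $M=\sup_{t\ge0}\|\mathcal T_t\|$. A *quadratic LF* is a quadratic form $V$ such that, for some $\mu,\theta,\delta>0$ and all $w$ and $t\geq0$,

$$\mu\|w\|^2\le V(w)\le\theta\|w\|^2,\qquad V(\mathcal T_tw)\le e^{-2\delta t}V(w). \tag{5}$$

Up to a factor of two, the LFs of [1] are

$$V(w)=\int_0^1w(x)^TT_b(x)w(x)\,dx+2\int_0^1\!\!\int_0^xw(x)^T\bar T(x,y)w(y)\,dy\,dx, \tag{6}$$

with polynomial matrices $T_b=T_b^T$ and $\bar T$. We take the infimum of $\sqrt{\theta/\mu}$ over three classes:

- $\kappa_{\rm quad}$, over all quadratic LFs;
- $\kappa_{\rm ker}$, over LFs of the form (6), of any degree;
- $\kappa_{\rm mult}$, over LFs of the form (6), of any degree, with $\bar T=0$.

Then $1\le M\le\kappa_{\rm quad}\le\kappa_{\rm ker}\le\kappa_{\rm mult}$.

**Problem:** Express these four numbers in terms of $m$, and find the largest possible ratios $\kappa/M$ when $m$ is a polynomial of degree at most $d$.

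The answer involves the Bloch norm and the Hankel norm of $r$:

$$\mathsf b=\sup_{\operatorname{Re}s>0}(\operatorname{Re}s)|r'(s)|,\qquad \mathsf h=\|H\|,\qquad (Hv)(x)=\int_0^\infty k(x+y)v(y)\,dy,$$

where $H$ acts on $\mathcal L_2(0,\infty)$. Since $r'(s)=-\int e_s\,He_s$, we have

$$2\mathsf b\le\mathsf h\le\|\hat k\|_\infty\le\|k\|_1=\|m\|_1. \tag{7}$$

## III. THE TRUE OVERSHOOT

The operator $C_t$ is a Hankel operator cut off along two lines parallel to the diagonal. Bonami and Bruna [19] showed that such truncations are controlled by the Lacey–Thiele theorem on the bilinear Hilbert transform [18]. We need the following form of their result.

**Lemma 1.** For $g\in\mathcal L_1(\mathbb R)$ and $c\in\mathbb R$, the operator on $\mathcal L_2(\mathbb R)$ with kernel $g(x+y)\mathbf 1_{x-y>c}$ has norm $\lesssim\|\hat g\|_\infty$. Moreover, the operator

$$(Lv)(x)=\int_0^xk(x+y)v(y)\,dy$$

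on $\mathcal L_2(0,\infty)$ satisfies $\|L\|\lesssim\mathsf h$.

The Bloch norm controls $k$ one scale at a time. Call a Lipschitz function $\phi$ a *$\sigma$-bump* if $|\phi|\le1$, $|\phi'|\le2/\sigma$, and $\phi$ is supported in $[a,a+4\sigma]$ for some $a\ge\sigma/2$. For every $\sigma>0$ there is a piecewise linear $\sigma$-bump equal to one on $[\sigma,3\sigma]$.

**Lemma 2.** Every $\sigma$-bump $\phi$ satisfies $\|\widehat{k\phi}\|_\infty\lesssim\mathsf b$.

**Theorem 1.** For every continuous $m$, we have $M\asymp1+\mathsf b$.

*Proof.* Put $c_*=\sup_t\|C_t\|$. By (3), $\max(1,c_*)\le M\le1+c_*$. It remains to show that $c_*\asymp\mathsf b$.

For fixed $\tau=x+y+t$, the conditions $x,y>0$ and $|x-y|<t$ describe the square $(0,\tau/2)^2$. Hence

$$\int_0^\infty e^{-st}\int_0^\infty e_s(x)(C_te_s)(x)\,dx\,dt=\int_0^2\frac{\tau^2}4k(\tau)e^{-s\tau}d\tau=\frac{r''(s)}4.$$

Since $\|e_s\|^2=1/(2\operatorname{Re}s)$, we obtain $|r''(s)|\le2c_*/(\operatorname{Re}s)^2$. Integrating along the horizontal half-line from $s$ to infinity gives $\mathsf b\le2c_*$.

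Conversely, fix $t>0$ and put $I_i=(it,(i+1)t)$ for integers $i\ge0$. The block $P_{I_i}C_tP_{I_j}$ vanishes if $|i-j|>1$. On $I_i\times I_j$ we have $x+y+t\in[\sigma,3\sigma]$, where $\sigma=(i+j+1)t$. In this block we may therefore replace $k$ by $k\phi$ for a $\sigma$-bump $\phi$. Almost everywhere,

$$\mathbf 1_{|x-y|<t}=\mathbf 1_{x-y>-t}-\mathbf 1_{x-y>t}.$$

Lemmas 1 and 2, with $g=(k\phi)(\cdot+t)$, show that each block has norm $\lesssim\mathsf b$. There are only three nonzero block diagonals, so $\|C_t\|\lesssim\mathsf b$. ∎

## IV. THE OVERSHOOT CERTIFIED BY LYAPUNOV FUNCTIONALS

The kernels of $S_t^*L$ and $LS_t$ are $k(x+y+t)\mathbf 1_{y<x+t}$ and $k(x+y+t)\mathbf 1_{y<x-t}$. Subtracting them gives

$$S_t^*L-LS_t=C_t. \tag{8}$$

We will use this identity for both the lower and the upper bound. The lower bound is stated in terms of

$$\mathsf h_0=\sup_{a>0}\|P_{(a,\infty)}HP_{(0,a)}\|.$$

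**Lemma 3.** For every continuous $m$, we have $\mathsf h_0\le\mathsf h\lesssim\mathsf h_0$.

Formula (3), the bound (4) and the definition of $\mathsf h_0\in[0,\infty]$ remain valid when $m$ is continuous only on $(0,1]$. We allow this in the next theorem, for use in Section V-A. Its first step is the Foias–Williams commutator criterion [15]. The second is a transposition argument of the kind used for Hankel couplings in [16].

**Theorem 2.** Let $m$ be continuous on $(0,1]$, and suppose that (3) defines a $C_0$-semigroup. If a quadratic form satisfies (5) with $\delta\ge0$, then $\mathsf h_0\le2\sqrt{\theta/\mu}$.

*Proof.* Let $X$ be the state space with the Hilbert norm $\sqrt V$. Then $\mathcal T_t$ is a contraction semigroup on $X$, and the subspace $X_0=\{(u,0)\}$ is invariant. Define

$$\pi:\mathcal L_2(0,\infty)\to X/X_0,\qquad \pi v=(0,P_{(0,1)}v)+X_0.$$

This map has norm at most $\sqrt\theta$ and intertwines $S_t$ with the quotient semigroup. By Lemma A.1 it lifts to a map

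$$\Pi v=(-Yv,\ P_{(0,1)}v)$$

into $X$, with $\|\Pi\|\le\sqrt\theta$ and $\mathcal T_t\Pi=\Pi S_t$. Taking first components gives

$$\|Y\|\le\sqrt{\theta/\mu},\qquad S_t^*Y-YS_t=C_t. \tag{9}$$

For continuous $f,g$ with compact support in $(0,\infty)$, define the bilinear form

$$B(f,g)=\int_0^\infty f\,(Yg-Lg)\,dx.$$

This expression involves $k$ only away from zero, and (8) holds on such functions. By (8) and (9), $B(S_tf,g)=B(f,S_tg)$. Integrating in $t$ against a third such function $\varphi$ gives $B(\varphi*f,g)=B(f,\varphi*g)$. Consequently,

$$B(f*\varphi,g*\varphi)=B(\varphi,f*g*\varphi)=B(g*\varphi,f*\varphi).$$

Letting $\varphi$ run through an approximate identity shows that $B(f,g)=B(g,f)$.

Now let $f$ be supported in $(a,\infty)$ and $g$ in $(0,a)$. Then $\int f\,Lg=\int f\,Hg$ and $\int g\,Lf=0$. The symmetry of $B$ becomes

$$\int f\,Hg=\int f\,Yg-\int g\,Yf.$$

The right side is at most $2\sqrt{\theta/\mu}\,\|f\|\|g\|$ in modulus, and the result follows by density. ∎

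For the upper bound we use $L$ as a Volterra change of variables, as in backstepping [21].

**Theorem 3.** For every continuous $m$, system (1) has a quadratic LF with $\delta=1/6$ and $\sqrt{\theta/\mu}\lesssim1+\mathsf h$. If $m$ is a polynomial of degree at most $d$, this LF has the form (6), with $\deg T_b=1$ and $\deg\bar T\le2d+2$.

*Proof.* Put $N=1+\|L\|$ and $U=u+Lv$. The function $U$ is supported in $[0,2]$. Define

$$V(w)=\int_0^2(1+x)|U(x)|^2dx+N^2\int_0^1(2-x)|v(x)|^2dx.$$

Since $\|w\|\le\|U\|+N\|v\|$ and $\|U\|\le N\|w\|$, we have

$$\tfrac12\|w\|^2\le V(w)\le5N^2\|w\|^2.$$

By Lemma 1, $N\lesssim1+\mathsf h$.

We have $L=LP_{(0,1)}$, so (3) and (8) give $U(t)=S_t^*U(0)$. Therefore, omitting integrals over empty intervals,

$$V(\mathcal T_tw)=\int_t^2(1+x-t)|U|^2dx+N^2\int_0^{1-t}(2-x-t)|v|^2dx\le e^{-t/3}V(w).$$

Expanding the square puts $V$ in the form (6), with

$$T_b=\begin{bmatrix}1+x&0\\0&N^2(2-x)\end{bmatrix},\qquad
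\bar T=\begin{bmatrix}0&(1+x)k(x+y)\\[2pt]0&\int_x^{2-x}(1+\xi)k(\xi+x)k(\xi+y)\,d\xi\end{bmatrix}.$$

For $0\le y\le x\le1$, every argument of $k$ here lies in $[0,2]$. Thus, when $m$ is a polynomial, $\bar T$ is a polynomial satisfying the stated degree bound. ∎

Without the kernel, cancellation in $m$ cannot be used. The next argument follows the analysis of diagonal LFs by Bastin and Coron [22].

**Theorem 4.** For every continuous $m$, we have $\kappa_{\rm mult}\asymp1+\|m\|_1$.

*Proof.* Suppose that $T_b=\begin{bmatrix}p&c\\c&q\end{bmatrix}$ and $\bar T=0$ define an LF. For real $u,v\in C_c^\infty(0,1)$, differentiating (5) gives

$$\int_0^1\Big(-p'u^2+2pm\,uv+(q'+2cm)v^2+2c(vu'-uv')\Big)dx\le0.$$

Take $u=\chi\cos\nu x$ and $v=\chi\sin\nu x$, so that $vu'-uv'=-\nu\chi^2$. Letting $\nu\to\pm\infty$ gives $\int c\chi^2=0$ for every test function $\chi$. Hence $c=0$.

The remaining inequality must hold pointwise, so $p'\ge0$, $q'\le0$ and $p^2m^2\le-p'q'$. Since $\mu\le p,q\le\theta$,

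$$\|m\|_1\le\Big(\int_0^1\frac{p'}{p^2}\Big)^{1/2}\Big(\int_0^1-q'\Big)^{1/2}\le\sqrt{\theta/\mu}.$$

Conversely, choose a polynomial $g$ with $|m|+1\le g\le|m|+2$ on $[0,1]$. Put

$$\ell=\int_0^1g,\qquad G(x)=\frac1\ell\int_0^xg,\qquad T_b=\operatorname{diag}\big(1+G,\ 16\ell^2(2-G)\big).$$

On $\mathcal B$ the boundary terms in the derivative of $V$ are nonpositive. Therefore

$$\partial_tV\le\int_0^1g\Big(-\frac{u^2}\ell+4|uv|-16\ell v^2\Big)\le-\frac12\int_0^1\Big(\frac{u^2}\ell+16\ell v^2\Big)\le-\frac V{4\ell}.$$

We may take $\mu=1$ and $\theta=32\ell^2$, and we have $\ell\le2+\|m\|_1$. ∎

Theorems 1–4 and Lemma 3 answer the first part of the problem.

**Corollary 1.** For system (1) with polynomial $m$,

$$M\asymp1+\mathsf b,\qquad \kappa_{\rm quad}\asymp\kappa_{\rm ker}\asymp1+\mathsf h,\qquad \kappa_{\rm mult}\asymp1+\|m\|_1.$$

The constants do not depend on $m$ or on its degree. The estimates of $M$, $\kappa_{\rm quad}$ and $\kappa_{\rm mult}$ hold for every continuous $m$.

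## V. MAIN RESULT

For polynomial data, the inequalities in (7) can be reversed at a cost depending only on the degree.

**Lemma 4.** If $m$ is a polynomial of degree at most $d$, where $d\ge2$, then

$$\|m\|_1\lesssim\sqrt d\ \mathsf b,\qquad \mathsf h\lesssim\sqrt{\log d}\ \mathsf b.$$

**Theorem 5.** Let $d\ge2$. For system (1), with suprema taken over real polynomials $m$ of degree at most $d$,

$$\sup_m\frac{\kappa_{\rm quad}}M\asymp\sup_m\frac{\kappa_{\rm ker}}M\asymp\sqrt{\log d},\qquad \sup_m\frac{\kappa_{\rm mult}}M\asymp\sqrt d.$$

Moreover, for every $\epsilon\in(0,1]$ there is such a polynomial with

$$M\le1+\epsilon,\qquad \kappa_{\rm quad}\gtrsim\epsilon\sqrt{\log d}. \tag{10}$$

*Proof.* The upper bounds follow from Corollary 1 and Lemma 4. For the lower bounds we may assume that $d$ is large, since $m=0$ suffices for bounded $d$.

*Lower bound for all quadratic LFs.* Fix a nonnegative $\rho\in C_c^\infty(0,1)$ with integral one. For $n\ge1$, put $a=4^{-n}$ and

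$$k_n(\tau)=\sum_{j=1}^n\frac{(-1)^j}a\,\rho\Big(\frac{\tau-4^ja}a\Big). \tag{11}$$

We call the intervals $(4^ja,4^ja+a)$ the *teeth* of $k_n$. They lie in $(0,2)$, and $|k_n|$ has integral one on each. An interval $[\sigma,3\sigma]$ meets at most one tooth, so the right side of (4) is at most one for $k_n$.

Let $g=\mathbf 1_{(0,2a)}$. For $x\in(4^ja-a,4^ja)$, the interval $(x,x+2a)$ contains the $j$th tooth and meets no other. Thus $|Hg|=1$ on $n$ disjoint intervals of length $a$, all contained in $(2a,\infty)$. It follows that $\mathsf h_0\ge\sqrt{n/2}$ for $k_n$.

By Jackson's theorem [24], a function on $[0,2]$ with Lipschitz constant $\Lambda$ is uniformly within $O(\Lambda/d)$ of a polynomial of degree at most $d$. For $k_n$ we have $\Lambda\lesssim16^n$. We can therefore choose $n\asymp\log d$ and a polynomial $\tilde k$ of degree at most $d$ with

$$\int_0^2|\tilde k-k_n|\le\tfrac12.$$

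Take $k=\epsilon\tilde k/2$, and define $m$ by (2). By (4), $M\le1+3\epsilon/4$. A Hankel operator has norm at most the $\mathcal L_1$ norm of its kernel function, so

$$\mathsf h_0\ge\frac\epsilon2\Big(\sqrt{n/2}-\frac12\Big)\gtrsim\epsilon\sqrt{\log d}.$$

Theorem 2 gives (10), and hence the first two lower bounds.

*Lower bound for multipliers.* Put $D=\lfloor d/2\rfloor$ and $N=D/22$, and let

$$f(\tau)=\sqrt N\cos(N\tau^2),\qquad 0<\tau<2.$$

The integrals of $e^{i\xi^2}$ over intervals are uniformly bounded. Completing the square therefore gives $\|\hat f\|_\infty\lesssim1$. The same bound gives

$$\|f\|_1\ge\sqrt N\int_0^2\cos^2(N\tau^2)\,d\tau=\sqrt N-O(1).$$

Let $k$ be obtained from $f$ by replacing the cosine with its Taylor polynomial of order $D-1$. Then $\deg k\le d$ and

$$\|k-f\|_\infty\le\sqrt N\,\frac{(4N)^D}{D!}\le\sqrt N\,2^{-D}\le1.$$

By (7) and Corollary 1, the corresponding system has $M\le\kappa_{\rm ker}\lesssim1$ and $\kappa_{\rm mult}\gtrsim\sqrt d$. ∎

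### A. An Example with Continuous Data

The coefficients $m$ in Theorem 5 become large with $d$. Their size can be removed by moving the coupling into the principal part. Put

$$b(x)=2\int_x^1m(y)\,dy,\qquad z=u-\tfrac12bv.$$

Then (1) becomes the strictly hyperbolic system

$$\partial_tz=\partial_xz+b(x)\partial_xv,\qquad \partial_tv=-\partial_xv,\qquad z(1,t)=v(0,t)=0. \tag{12}$$

For the polynomial constructed for (10), the alternating signs in (11) give $\|b\|_\infty\le3\epsilon/2$. The change of variables alters $M$ and $\kappa_{\rm quad}$ by a factor of at most $(1+\epsilon)^2$. Thus a loss of order $\sqrt{\log d}$ also occurs for uniformly bounded polynomial data. For continuous data the loss can be infinite.

**Theorem 6.** Let $\epsilon>0$, and let $\omega:(0,1]\to(0,\infty)$ be nondecreasing, with $\omega(h)/h\to\infty$ as $h\to0$. There is a function $b\in C[0,1]$, smooth on $(0,1]$, with the following properties.

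1. $\|b\|_\infty\le\epsilon$, and $|b(x)-b(y)|\le\omega(|x-y|)$ for $x\ne y$.
2. The operator in (12), with domain $\mathcal B$, generates a $C_0$-semigroup on $\mathcal L_2(0,1)^2$. This semigroup has norm at most $1+\epsilon$ and vanishes for $t\ge2$.
3. No bounded coercive quadratic form on $\mathcal L_2(0,1)^2$ is nonincreasing along all solutions of (12).

In contrast, (12) has a quadratic LF whenever $b$ is Lipschitz.

*Proof.* *Construction.* Fix $\eta>0$ with $(1+\eta/2)^2(1+2\eta)\le1+\epsilon$. With $k_n$ as in (11), put

$$\ell_1=1,\qquad \ell_{n+1}=4^{-n}\ell_n,\qquad g_n(\tau)=\ell_n^{-1}k_n(\tau/\ell_n).$$

The teeth of $g_n$ have length $\ell_{n+1}$ and left endpoints $4^j\ell_{n+1}$, for $1\le j\le n$. Over all $n$, these endpoints are the distinct numbers $1,4^{-1},4^{-2},\dots$. The length of each tooth is at most a quarter of its left endpoint. Hence an interval $[\sigma,3\sigma]$ still meets at most one tooth.

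For frequencies $\nu_n\ge1$ to be chosen, define

$$K(\tau)=\eta\sum_{n\ge1}\frac{g_n(\tau)\sin(\nu_n\tau)}{\nu_n},\qquad k=K',\qquad b(x)=-2K(2x).$$

The sum is locally finite on $(0,\infty)$, and $b$ vanishes near $x=1$. The function $m=-b'/2$ is related to $k$ by (2). On a tooth $I$ of $g_n$,

$$k=\eta g_n\cos(\nu_n\tau)+\eta\nu_n^{-1}g_n'\sin(\nu_n\tau).$$

By the Riemann–Lebesgue lemma, for all sufficiently large $\nu_n$ every such tooth satisfies

$$\int_I|k|\le2\eta,\qquad \Big|\int_Ik(\tau)e^{-i\nu_n\tau}d\tau\Big|\ge\frac\eta4. \tag{13}$$

The $n$th summand $b_n$ of $b$ has a Lipschitz bound $\Lambda_n$ independent of $\nu_n\ge1$, and $\|b_n\|_\infty\to0$ as $\nu_n\to\infty$. Choose $h_n\in(0,1]$ so that $\Lambda_nh\le2^{-n}\omega(h)$ for $h\le h_n$. Then take $\nu_n$ so large that (13) holds and

$$2\|b_n\|_\infty\le2^{-n}\min\{\omega(h_n),\eta\}.$$

Considering $|x-y|\le h_n$ and $|x-y|>h_n$ separately gives $|b_n(x)-b_n(y)|\le2^{-n}\omega(|x-y|)$. The series for $b$ converges uniformly, with $\|b\|_\infty\le\eta$. This proves property 1.

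*Well-posedness.* Define $\mathcal T_t$ by (3). By (4) and (13), $\|\mathcal T_t\|\le1+2\eta$. Let $\mathcal D$ be the set of pairs in $\mathcal B$ whose second component vanishes near zero.

If $v=0$ on $(0,x_0)$, then $C_tv$ depends only on the restriction of $m$ to $[x_0,1]$. On such data, $\mathcal T_t$ agrees with the semigroup of (1) for a coefficient continuous on $[0,1]$. Hence $\mathcal T_t$ preserves $\mathcal D$, satisfies the semigroup law there, and gives classical solutions for data in $\mathcal D$. By density and the uniform bound, it is a $C_0$-semigroup.

The map $J(z,v)=(z+bv/2,v)$ is a bijection of $\mathcal D$, and $\|J^{\pm1}\|\le1+\eta/2$. The semigroup $J^{-1}\mathcal T_tJ$ therefore has norm at most $1+\epsilon$ and vanishes for $t\ge2$. On $\mathcal D$ its generator is

$$(z,v)\mapsto(z'+bv',\,-v').$$

The subspace $\mathcal D$ is dense and invariant, so it is a core. Since $b$ is bounded, the graph norm on $\mathcal D$ is equivalent to the $\mathcal H^1$ norm. The closure of $\mathcal D$ in that norm is $\mathcal B$. This proves property 2.

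*Absence of a quadratic LF.* Fix $n$, and put $a=\ell_{n+1}$ and $g(y)=e^{-i\nu_ny}\mathbf 1_{(0,2a)}(y)$. By (13),

$$|(Hg)(x)|\ge\eta/4\qquad\text{for }x\in(4^ja-a,4^ja),\quad1\le j\le n.$$

Thus $\mathsf h_0\ge(\eta/4)\sqrt{n/2}$ for every $n$, so $\mathsf h_0=\infty$. If $W$ were a bounded, coercive, nonincreasing quadratic form for (12), then $W\circ J^{-1}$ would contradict Theorem 2. This proves property 3.

*Lipschitz coefficients.* If $b$ is Lipschitz, then $J$ transforms (12) into the equations in (1) with bounded $m=-b'/2$ and boundary conditions $u(1)=b(1)v(1)/2$, $v(0)=0$. This is a bounded perturbation of a well-posed transport system. Put

$$V=\int_0^1\big((1+x)u^2+\Lambda(2-x)v^2\big)dx,\qquad \Lambda=\max\{1,\,b(1)^2,\,16\|m\|_\infty^2\}.$$

Along classical solutions,

$$\partial_tV\le2u(1)^2-\Lambda v(1)^2+\int_0^1\big(-u^2+4|m||uv|-\Lambda v^2\big)dx\le-V/4.$$

Hence $V\circ J$ is a quadratic LF for (12). ∎

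## VI. CONCLUSION

For the cascade (1), the polynomial kernel in the LFs of [1] reduces the worst-case loss in the overshoot bound from order $\sqrt d$ to order $\sqrt{\log d}$. No other quadratic LF improves on these functionals by more than an absolute constant. Theorem 6 shows that an extension of the method to continuous data cannot be complete if it requires a quadratic LF that is bounded and coercive on $\mathcal L_2$.

Our upper bounds use the one-way coupling and the constant speeds. We do not know the sharp rate for variable speeds, two-way coupling or longer cascades.

## APPENDIX

The lifting used in Theorem 2 is a standard consequence of the commutant lifting theorem; compare [15].

**Lemma A.1.** Let $\mathcal T_t$ be a contraction $C_0$-semigroup on a Hilbert space $X$, with a closed invariant subspace $X_0$. Suppose that a bounded map $\pi:\mathcal L_2(0,\infty)\to X/X_0$ intertwines $S_t$ with the quotient semigroup. Then $\pi$ lifts to a map $\Pi$ into $X$ with $\|\Pi\|=\|\pi\|$ and $\Pi S_t=\mathcal T_t\Pi$.

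*Proof.* We use the commutant lifting theorem in the following form [23, Chapter II]. Let $S$ be an isometry, let $R$ be a contraction on $E$, and suppose that $\pi S=R\pi$. Let $W$ be an isometry on $E'\supset E$ with $Q_EW=RQ_E$, where $Q_E$ is the orthogonal projection onto $E$. Then there is a map $\Pi'$ into $E'$ with

$$\Pi'S=W\Pi',\qquad Q_E\Pi'=\pi,\qquad\|\Pi'\|=\|\pi\|.$$

Identify $X/X_0$ with $E=X\ominus X_0$. The cogenerator of a contraction semigroup with generator $\mathcal A$ is the contraction $(\mathcal A+I)(\mathcal A-I)^{-1}$. A bounded map intertwines two such semigroups if and only if it intertwines their cogenerators [23, Chapter III].

Let $S$, $T$ and $R$ be the cogenerators of $S_t$, $\mathcal T_t$ and the quotient semigroup. Then $S$ is an isometry and $Q_ET=RQ_E$. The minimal isometric dilation $W$ of $T$ satisfies $Q_XW=TQ_X$, and hence $Q_EW=RQ_E$. The map $\Pi=Q_X\Pi'$ has the required properties. ∎

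*Proof of Lemma 1.* The Lacey–Thiele theorem [18] gives, for Schwartz functions $F_1,F_2$,

$$\int_{\mathbb R}\Big|\,\mathrm{p.v.}\!\int_{\mathbb R}F_1(\nu-t)F_2(\nu+t)\frac{dt}t\Big|\,d\nu\lesssim\|F_1\|\|F_2\|.$$

By translating $x$ and $g$, we may assume $c=0$. For $f_1,f_2\in C_c^\infty(\mathbb R)$,

$$\iint_{x>y}g(x+y)f_1(x)f_2(y)\,dx\,dy=\int gG,\qquad G(\tau)=\int_{\tau/2}^\infty f_1(x)f_2(\tau-x)\,dx.$$

For $x\neq y$ we have

$$\mathbf 1_{x>y}=\frac12+\frac1{2\pi i}\,\mathrm{p.v.}\!\int e^{it(x-y)}\frac{dt}t,$$

and the symmetric truncations of this integral are uniformly bounded. Therefore

$$\hat G(\nu)=\frac12\hat f_1(\nu)\hat f_2(\nu)+\frac1{2\pi i}\,\mathrm{p.v.}\!\int\hat f_1(\nu-t)\hat f_2(\nu+t)\frac{dt}t.$$

It follows that $\|\hat G\|_1\lesssim\|f_1\|\|f_2\|$. The first claim now follows from $|\int gG|\le\|\hat g\|_\infty\|\hat G\|_1/(2\pi)$.

If $f_1$ and $f_2$ are supported in $(0,\infty)$, so is $G$. Then $\hat G$ belongs to the Hardy space $H^1$ of the lower half-plane. Riesz factorization gives $G=g_1*g_2$, where $g_1,g_2\in\mathcal L_2(0,\infty)$ and $\|g_1\|\|g_2\|=\|\hat G\|_1/(2\pi)$. Hence

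$$\Big|\int f_1\,Lf_2\Big|=\Big|\int kG\Big|=\Big|\int g_1\,Hg_2\Big|\lesssim\mathsf h\,\|f_1\|\|f_2\|.$$

∎

*Proof of Lemma 2.* Let $\phi$ be supported in $[a,a+4\sigma]$, with $a\ge\sigma/2$. Write $k\phi=f\psi$, where

$$f(\tau)=\frac\tau ae^{-\tau/a}k(\tau),\qquad \psi(\tau)=\frac a\tau e^{\tau/a}\phi(\tau).$$

Then $|\hat f(\nu)|=a^{-1}|r'(a^{-1}+i\nu)|\le\mathsf b$. On the support of $\phi$ we have $1\le\tau/a\le9$, so $|\psi|\lesssim1$ and $|\psi'|\lesssim1/\sigma$. The Cauchy–Schwarz inequality and Plancherel's theorem give

$$\|\hat\psi\|_1\lesssim\sigma^{-1/2}\|\psi\|+\sigma^{1/2}\|\psi'\|\lesssim1.$$

The claim follows from $\widehat{k\phi}=\hat f*\hat\psi/(2\pi)$. ∎

*Proof of Lemma 3.* The inequality $\mathsf h_0\le\mathsf h$ is immediate. Bonsall's theorem [20], transferred to the half-line by the Laguerre basis, states that

$$\|H\|\lesssim\sup_{\operatorname{Re}s>0}\frac{\|He_s\|}{\|e_s\|}.$$

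Since $HS_a=S_a^*H$,

$$\|HP_{(a,2a)}\|=\|HS_aP_{(0,a)}\|=\|P_{(a,\infty)}HP_{(0,a)}\|\le\mathsf h_0.$$

Put $\sigma=\operatorname{Re}s$, and split $e_s$ over the intervals $(2^j/\sigma,2^{j+1}/\sigma)$, $j\in\mathbb Z$. This gives

$$\|He_s\|\le\mathsf h_0\,\sigma^{-1/2}\sum_{j\in\mathbb Z}2^{j/2}e^{-2^j}\lesssim\mathsf h_0\|e_s\|.$$

∎

*Proof of Lemma 4.* We use the Nikolskii and weighted Bernstein inequalities for polynomials of degree at most $d$ on $[0,2]$ [24]:

$$\|k\|_\infty\lesssim d^2\|k\|_1,\qquad \int_0^2\sqrt{\tau(2-\tau)}\,|k'(\tau)|\,d\tau\lesssim d\,\|k\|_1. \tag{14}$$

Let $(\phi_j)_{j\in\mathbb Z}$ be the partition of unity on $(0,2)$ by piecewise linear hat functions with nodes

$$\dots,\tfrac14,\tfrac12,1,\tfrac32,\tfrac74,\dots,$$

where $\phi_0$ has its peak at $1$. Put $\sigma_j=2^{-|j|}$. Each $\phi_j$ is a $\sigma_j$-bump, and $\tau(2-\tau)\ge\sigma_j/2$ on its support. With $g_j=k\phi_j$, we have $\|k\|_1=\sum_j\|g_j\|_1$.

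Let $\eta\in(0,1)$. The terms with $\sigma_j<\eta d^{-2}$ are supported within $2\eta d^{-2}$ of the endpoints. By (14), their total contribution is $\lesssim\eta\|k\|_1$.

For each remaining $j$, put

$$h_j=\eta^{3/2}\sqrt{\sigma_j}/d\le\eta\sigma_j,\qquad \rho_j=h_j^{-1}\mathbf 1_{(0,h_j)}.$$

The function $g_j*\rho_j$ is supported in an interval of length at most $5\sigma_j$. Lemma 2 therefore gives

$$\|g_j*\rho_j\|_1\le\sqrt{5\sigma_j}\,\|\hat g_j\|_\infty\|\rho_j\|\lesssim\eta^{-3/4}\sigma_j^{1/4}\sqrt d\ \mathsf b.$$

The remainder satisfies

$$\|g_j-g_j*\rho_j\|_1\le h_j\|g_j'\|_1\lesssim\frac\eta d\int\phi_j\sqrt{\tau(2-\tau)}\,|k'|+\eta\int_{\operatorname{supp}\phi_j}|k|.$$

Summing over $j$ and using (14), we obtain

$$\|k\|_1\le C\eta^{-3/4}\sqrt d\ \mathsf b+C\eta\|k\|_1$$

with an absolute constant $C\geq1$. Choosing $\eta=1/(2C)$ proves the first inequality. Together with (14), it gives $\|k\|_\infty\lesssim d^3\mathsf b$.

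For the second inequality, fix $a>0$. For $\sigma\in\{a,2a,4a,\dots\}$, put $H_\sigma=P_{(\sigma,2\sigma)}HP_{(0,a)}$. This operator involves $k$ only on $[\sigma,3\sigma]$, so Lemma 2 and Plancherel's theorem give $\|H_\sigma\|\lesssim\mathsf b$. Its Hilbert–Schmidt norm is at most $\sigma\|k\|_\infty\lesssim\sigma d^3\mathsf b$, and it vanishes for $\sigma\ge2$. Summing over these values of $\sigma$,

$$\|P_{(a,\infty)}HP_{(0,a)}\|^2\le\sum_\sigma\|H_\sigma\|^2\lesssim\mathsf b^2\sum_{\sigma<2}\min(1,\sigma d^3)^2\lesssim\mathsf b^2\log d.$$

Lemma 3 completes the proof. ∎
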